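\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\naf}{\mathord{\sim}}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\dn}{\mathord{\downarrow}}
\newcommand{\Lat}{\mathcal{L}}
\newcommand{\Int}{\mathcal{I}}
\newcommand{\Ap}{\mathcal{A}}
\newcommand{\Tp}{\mathcal{T}}
\newcommand{\Dp}{\mathcal{D}}
\newcommand{\Lit}{\Pi^{\pm}}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\WF}{\mathit{WF}}
\newcommand{\lfp}{\mathit{lfp}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\gec}[1]{\mathord{\trianglerighteq_{#1}}}
\newcommand{\pt}[1]{\langle #1\rangle}

\title{Paraconsistent Semantics for Disjunctive Extended Fuzzy Logic Programs
via Non-Deterministic Approximation Fixpoint Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Disjunctive Extended Fuzzy Logic Programs via AFT}
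\institute{}

\begin{document}
\maketitle

\begin{abstract}
Fuzzy logic programs with default and strong negation were recently given a
uniform semantics in approximation fixpoint theory, provided that every rule
head is a single literal. We remove this restriction. Over any complete lattice
of truth values, a head may be any satisfiable monotone formula in the literals.
One non-deterministic approximator then yields the stable models of Sakama and
Inoue, of Saad, and of Cornejo et al., now with disjunction. The well-founded
case needs a new construction: we show that the existing well-founded state of
non-deterministic operators can be empty for a fuzzy program with four rules.
States described by finite clauses, in contrast, give a non-empty well-founded
semantics for every symmetric approximator on every complete lattice, and this
semantics is the known one for single-literal heads. For finite programs over
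$[0,1]$, its unit-clause version is computable if the connectives are
semialgebraic over the rationals. Its full version is undecidable already for
piecewise linear, possibly discontinuous, connectives.
\end{abstract}

\section{Introduction}

Logic programs (LPs) have been extended in several ways to cope with imperfect
knowledge. Disjunctive heads express indefinite information, and strong negation
expresses explicit falsity~\cite{GL91}. Paraconsistent semantics keep the
contradictions caused by strong negation from spreading~\cite{Sakama92,SI95}.
Fuzzy LPs add degrees of truth, and have been given
well-founded~\cite{LS09} as well as stable model
semantics~\cite{Saad09,CLM20}, the latter also in the presence of
disjunction~\cite{Saad10,BSVC14}.

Building on a treatment of normal fuzzy LPs~\cite{KHS25}, Kettmann, Strass,
Heyninck, and Spaans~\cite{KSHS26} brought much of this work into
\emph{approximation fixpoint theory} (AFT)~\cite{DMT00}. Their main theorems
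derive the semantics of Sakama~\cite{Sakama92}, Sakama and Inoue~\cite{SI95},
Saad~\cite{Saad09}, and Cornejo et al.~\cite{CLM20} from one approximator.
All of these theorems require rule heads to be single literals, although the
semantics of Sakama and Inoue was designed for disjunctive programs. Kettmann et
al.\ leave disjunction open and suggest approaching it with the
non-deterministic AFT of Heyninck, Arieli, and Bogaerts~\cite{HAB24}, which
extends work of Pelov and Truszczy\'nski~\cite{PT04} and covers crisp
disjunctive LPs.

There are two obstacles on this route. First, a fuzzy program without default
negation may have models but no minimal ones, which leaves stable revision with
nothing to return. Second, even if minimal models always exist, the well-founded
state of non-deterministic AFT may approximate no interpretation at all. We show
that this happens for a program over $[0,1]$ with two atoms and four rules
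(Theorem~\ref{thm:empty}).

In this paper, we overcome both obstacles. We allow any complete lattice of
truth values, any negators, and any monotone connectives. A head may be any
formula without default negation that can attain the value $1$. We define a
non-deterministic approximator that equals the one of Kettmann et al.\ on their
programs, and whose stable revision returns exactly the minimal models of the
reduct (Theorem~\ref{thm:stable}). This extends their three stable model
reconstructions to disjunctive programs. We then define well-founded states by
means of finite clauses. For every symmetric non-deterministic approximator on a
complete lattice, these states are non-empty (Theorem~\ref{thm:wf}). For our
programs they approximate all stable models, and for single-literal heads they
reduce to the well-founded fixpoint of Kettmann et al. Finiteness of the clauses
is essential, since countable clauses bring the empty state back.

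After the background in Section~\ref{sec:background},
Sections~\ref{sec:syntax} and~\ref{sec:approximator} present the language and
its approximator. Section~\ref{sec:stable} treats stable models and
Section~\ref{sec:wf} the well-founded semantics. Section~\ref{sec:unit} contains
the counterexample and our results on computability over $[0,1]$. We close with
related work and open questions.

\section{Background}\label{sec:background}

\subsection{Approximation Fixpoint Theory}

Let $(\Lat,\leq)$ be a complete lattice with least element $\bot$ and greatest
element $\top$. By Tarski's theorem~\cite{Tarski55}, a monotone operator $O$ on
$\Lat$ has a least fixpoint $\lfp(O)$, which is the least $x$ with
$O(x)\leq x$. It also has a greatest fixpoint, which is the greatest $x$ with
$x\leq O(x)$. They are reached by transfinite iteration from $\bot$ and $\top$,
respectively.

For $Z\subseteq\Lat$, we write $\up Z$ and $\dn Z$ for the upward and downward
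closure of $Z$. We call $Z$ \emph{dense in} $M\subseteq\Lat$ iff every element
of $M$ lies above some element of $Z\cap M$. A dense subset of $M$ has the same
minimal elements as $M$.

Pairs in $\Lat^2$ are compared by \emph{precision}: $(x,y)\leq_p(x',y')$ iff
$x\leq x'$ and $y'\leq y$. A \emph{symmetric approximator}~\cite{DMT00} is an
operator $\Tp(x,y)=(\Tp(x,y)_1,\Tp(y,x)_1)$ on $\Lat^2$ that is
$\leq_p$-monotone. The map $\gamma(y):=\lfp(\Tp(\cdot,y)_1)$ is then
antimonotone, and $\Tp^{st}(x,y):=(\gamma(y),\gamma(x))$ is the \emph{stable
approximator}. Its $\leq_p$-least fixpoint is the \emph{well-founded fixpoint}
of $\Tp$.

\subsection{Non-Deterministic Approximators}

We use the symmetric case of the theory of Heyninck et al.~\cite{HAB24}. A
\emph{symmetric non-deterministic approximator} is an operator
$(x,y)\mapsto\Ap(x,y)\times\Ap(y,x)$, which we identify with the map
$\Ap\colon\Lat^2\to2^{\Lat}\setminus\{\emptyset\}$, such that
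\begin{equation}\label{eq:ndao}
(x,y)\leq_p(x',y')\implies
\Ap(x',y')\subseteq\up\Ap(x,y)\ \text{ and }\ \Ap(x,y)\subseteq\dn\Ap(x',y').
\end{equation}
The pre-fixpoints and the minimal fixpoints of $\Ap(\cdot,y)$ form the sets
\[
M(y):=\{x\mid x\in\up\Ap(x,y)\},\qquad
\Gamma(y):=\min\{x\mid x\in\Ap(x,y)\},
\]
where $\min$ denotes the set of minimal elements. Note that $\top\in M(y)$,
whereas $\Gamma(y)$ may be empty. We put
$\Gamma(Z):=\bigcup_{z\in Z}\Gamma(z)$. A pair $(x,y)$ is a \emph{stable
fixpoint} of $\Ap$ iff $x\in\Gamma(y)$ and $y\in\Gamma(x)$. It is \emph{exact}
iff $x=y$.

A \emph{state} is a pair $(X,Y)$ of an upward closed and a downward closed
subset of $\Lat$. It approximates the elements of its \emph{content} $X\cap Y$.
For instance, the content of $(\up x,\dn y)$ is the interval $[x,y]$. States
form a complete lattice under componentwise inclusion. Smaller states are more
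precise, so least precise fixpoints are $\subseteq$-greatest fixpoints. The
well-founded state of Heyninck et al.\ is the $\subseteq$-greatest fixpoint of
\begin{equation}\label{eq:plain}
(X,Y)\mapsto(\up\Gamma(Y),\dn\Gamma(X)).
\end{equation}
We call it the \emph{plain} well-founded state.

\subsection{Extended Fuzzy Logic Programs}

We recall the setting of Kettmann et al.~\cite{KSHS26}. Truth values form a
complete lattice $(V,\leq)$ with bounds $0\neq1$. For a set $\Pi$ of atoms, the
set of \emph{literals} is $\Lit:=\Pi\cup\{\neg p\mid p\in\Pi\}$.
\emph{Formulas} are given by
\[
\varphi::=c\mid\ell\mid\naf\ell\mid f(\varphi,\ldots,\varphi),
\]
where $c$ is a truth constant, $\ell\in\Lit$, and $f$ is a connective that is
monotone in each argument. Default negation $\naf$ is any antimonotone map on
$V$ with $\naf0=1$ and $\naf1=0$. We use the same symbol for a connective and
its truth function. Besides the lattice operations $\wedge$ and $\vee$, we need
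the monotone thresholds
\[
\gec{c}(v):=\begin{cases}1&\text{if }c\leq v,\\0&\text{otherwise,}\end{cases}
\qquad
\theta_c(v):=\begin{cases}0&\text{if }v\leq c,\\1&\text{otherwise,}\end{cases}
\]
and, on $[0,1]$, the {\L}ukasiewicz disjunction $v\oplus w:=\min(1,v+w)$.

A \emph{(paraconsistent) interpretation} gives each atom a degree of truth and
an independent degree of falsity. We write it as a map $I\colon\Lit\to V$.
Under the pointwise order, interpretations form a complete lattice $\Int$ with
greatest element $\mathbf1$. The value $\varphi[J,I]\in V$ is obtained by
reading $\ell$ as $J(\ell)$ and $\naf\ell$ as $\naf I(\ell)$. By structural
induction, it is monotone in $J$ and antimonotone in $I$. For $\naf$-free
$\varphi$, we just write $\varphi[J]$.

An \emph{extended fuzzy logic program} (eFLP) is a finite set $P$ of rules
$\ell\gets B$ with $B$ a formula. Its symmetric approximator $\Tp_P$ is given by
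\[
\Tp_P(L,U)_1(\ell):=\bigvee\{B[L,U]\mid\ell\gets B\in P\}.
\]

\section{Disjunctive Extended Fuzzy Logic Programs}\label{sec:syntax}

Fuzzy logic offers many disjunctions. Rather than choosing one, we admit all
monotone connectives in heads, as is done in the generalized logic programs of
Straccia et al.~\cite{SOD09}.

\begin{definition}
A \emph{head} is a $\naf$-free formula $H$ with $H[\mathbf1]=1$. A
\emph{disjunctive extended fuzzy logic program} (dFLP) is a finite set $P$ of
rules $H\gets B$, where $H$ is a head and $B$ is a formula. For $I\in\Int$, let
\[
\Mod_P(I):=\{J\in\Int\mid B[J,I]\leq H[J]\text{ for all }H\gets B\in P\}.
\]
We call $I$ a \emph{stable model} of $P$ iff $I\in\min\Mod_P(I)$.
\end{definition}

Thus $\Mod_P(I)$ is the set of models of the \emph{reduct} of $P$, in which each
$\naf\ell$ is replaced by its value under $I$. It contains $\mathbf1$ and grows
with $I$. Constraints, which do not meet the condition on heads, will be
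expressed in Lemma~\ref{lem:constraints}.

\begin{example}\label{ex:first}
Let $V=[0,1]$, let $\naf$ be G\"odel negation ($\naf v=0$ for $v>0$), and let
\[
P_1=\{\,p\oplus q\gets1,\quad r\gets p\oplus q,\quad
\neg r\gets0.6,\quad s\gets\naf r\,\}.
\]
For each $t\in[0,1]$ there is a stable model with $p\mapsto t$,
$q\mapsto1-t$, $r\mapsto1$, $\neg r\mapsto0.6$, and all other literals $0$.
There are no others. The conflict about $r$ does not affect the remaining atoms.
In contrast, the models of $P_2=\{\theta_0(p)\gets1\}$ are the $J$ with
$J(p)>0$, and none of them is minimal.
\end{example}

\section{An Approximator for Disjunctive Extended Fuzzy LPs}
\label{sec:approximator}

A consequence of a dFLP should make every head at least as true as its body. To
recover $\Tp_P$, we must also bound consequences from above. The value of the
body is not always a suitable bound: the {\L}ukasiewicz conjunction of $p$ and
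$q$ reaches $\frac12$ only if one of the two atoms exceeds $\frac12$. We
therefore let the bound depend on the head. For $v\in V$, let $J\wedge v$ denote
the interpretation $\ell\mapsto J(\ell)\wedge v$.

\begin{definition}
A \emph{cap} for a head $H$ is a monotone map $\kappa\colon V\to V$ such that
$v\leq H[J]$ implies $v\leq H[J\wedge\kappa(v)]$, for all $v\in V$ and
$J\in\Int$. We fix a cap $\kappa_H$ for each head $H$, taking the identity
whenever it is a cap.
\end{definition}

The constant map $1$ is a cap for every head, and the identity is a cap for
every literal. If $V$ is a chain, the identity is also a cap for every head
whose value is always at least that of each of its literals, such as a t-conorm
of literals. Indeed, either some literal of the head has a value of at least
$v$, or truncation at $v$ changes none of its literals.

\begin{definition}\label{def:approximator}
For a dFLP $P$ and $L,U\in\Int$, define
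\begin{align*}
C_P(L,U)(\ell)&:=\bigvee\{\kappa_H(B[L,U])\mid H\gets B\in P,\
\ell\text{ is a literal of }H\},\\
\Dp_P(L,U)&:=\{J\leq C_P(L,U)\mid B[L,U]\leq H[J]
\text{ for all }H\gets B\in P\}.
\end{align*}
\end{definition}

The bound $C_P(L,U)$ is monotone in $L$ and antimonotone in $U$. Truncating at
this bound never violates a rule.

\begin{lemma}\label{lem:truncate}
If $B[L,U]\leq H[J]$ for all $H\gets B\in P$, then
$J\wedge C_P(L,U)\in\Dp_P(L,U)$.
\end{lemma}
\begin{proof}
Let $H\gets B\in P$ and $v:=B[L,U]$. On the literals of $H$, the interpretation
$J\wedge C_P(L,U)$ is at least $J\wedge\kappa_H(v)$. Hence
$v\leq H[J\wedge\kappa_H(v)]\leq H[J\wedge C_P(L,U)]$.\qed
\end{proof}

\begin{proposition}\label{prop:ndao}
For any dFLP $P$, the map $\Dp_P$ is a symmetric non-deterministic approximator.
If $P$ is an eFLP, then $\Dp_P(L,U)=\{\Tp_P(L,U)_1\}$.
\end{proposition}
\begin{proof}
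Lemma~\ref{lem:truncate} with $J=\mathbf1$ shows that $C_P(L,U)$ is the greatest
element of $\Dp_P(L,U)$. This gives non-emptiness and the second inclusion
in~\eqref{eq:ndao}. For the first, let $(L,U)\leq_p(L',U')$ and
$J\in\Dp_P(L',U')$. Every rule satisfies $B[L,U]\leq B[L',U']\leq H[J]$, so
$J\wedge C_P(L,U)$ is an element of $\Dp_P(L,U)$ below $J$.

For an eFLP, all caps are the identity, whence $C_P(L,U)=\Tp_P(L,U)_1$. The
conditions on the heads say precisely that $\Tp_P(L,U)_1\leq J$.\qed
\end{proof}

For crisp disjunctive programs, $\Dp_P$ is the approximator of Heyninck et
al.~\cite{HAB24} with literals in place of atoms. In the fuzzy case, we cannot
compare its fixpoints with models of the reduct by passing to a minimal model,
as $P_2$ shows. Tarski's theorem provides a substitute.

\begin{lemma}\label{lem:dense}
For $\Dp_P$ and any $I\in\Int$, we have $M(I)=\Mod_P(I)$, and
$\{K\mid K\in\Dp_P(K,I)\}$ is a dense subset of $\Mod_P(I)$.
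\end{lemma}
\begin{proof}
If $J'\in\Dp_P(J,I)$ and $J'\leq J$, then $B[J,I]\leq H[J']\leq H[J]$ for all
rules. So $M(I)\subseteq\Mod_P(I)$, and Lemma~\ref{lem:truncate} gives the
converse. In particular, all fixpoints of $\Dp_P(\cdot,I)$ lie in $\Mod_P(I)$.

Now let $J\in\Mod_P(I)$. The monotone operator $K\mapsto J\wedge C_P(K,I)$ has a
fixpoint $K$. Since $K\leq J$, every rule satisfies
$B[K,I]\leq B[J,I]\leq H[J]$. By Lemma~\ref{lem:truncate},
$K=J\wedge C_P(K,I)\in\Dp_P(K,I)$.\qed
\end{proof}

\begin{theorem}\label{thm:stable}
Let $P$ be a dFLP over any complete lattice $V$. For $\Dp_P$, we have
$\Gamma(I)=\min\Mod_P(I)$ for all $I\in\Int$. In particular, $I$ is a stable
model of $P$ iff $(I,I)$ is a stable fixpoint of $\Dp_P$.
\end{theorem}
\begin{proof}
A dense subset of $\Mod_P(I)$ has the same minimal elements as $\Mod_P(I)$, so
the claim follows from Lemma~\ref{lem:dense}.\qed
\end{proof}

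All semantics below are defined from $M$ and $\Gamma$. They are therefore
independent of the choice of caps.

\section{Reconstructions: Stable-Model Semantics with Disjunction}
\label{sec:stable}

We now extend Theorems~2--4 of Kettmann et al.~\cite{KSHS26}. Two of the
languages involved have \emph{constraints} $c\gets B$ with $c\in V$, where $I$
satisfies $c\gets B$ iff $B[I,I]\leq c$. We eliminate them by the usual odd loop
of answer set programming (see Janssen et al.~\cite{JSVC12} for fuzzy
simulations of constraints). Thresholds make the loop two-valued. For a dFLP
$P$, a finite set $C$ of constraints, and a fresh atom $\mathit{bad}$, let
\[
P+C:=P\cup\{\mathit{bad}\gets\theta_c(B)\wedge\gec1(\naf\mathit{bad})
\mid c\gets B\in C\}.
\]
We extend interpretations by the value $0$ on all literals on which they are not
specified.

\begin{lemma}\label{lem:constraints}
The exact stable fixpoints of $\Dp_{P+C}$ are precisely the pairs $(I,I)$ such
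that $I$ is a stable model of $P$ that satisfies $C$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:stable}, it suffices to determine the stable models of
$P+C$. Let $I$ be one. By minimality, $I(\neg\mathit{bad})=0$, and
$I(\mathit{bad})$ is the join of the values of the new bodies, hence $0$ or $1$.
If $I$ violated a constraint, we would get
$I(\mathit{bad})=\gec1(\naf I(\mathit{bad}))$, which fails for both values. So
$I$ satisfies $C$, and $I(\mathit{bad})=0$.

Now let $I$ be any interpretation that satisfies $C$ and vanishes on the two
fresh literals. For $J\leq I$ and $c\gets B\in C$ we have $B[J,I]\leq c$, so the
new bodies evaluate to $0$. Thus $\Mod_{P+C}(I)$ and $\Mod_P(I)$ have the same
elements below $I$, and $I$ is a minimal element of one iff it is a minimal
element of the other.\qed
\end{proof}

\subsection{Paraconsistent Stable Models of Sakama and Inoue}

Let $V=\{0,1\}$. An \emph{extended disjunctive program} $Q$ consists of rules
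\[
\ell_1\vee\dots\vee\ell_k\gets
\ell_{k+1}\wedge\dots\wedge\ell_m\wedge\naf\ell_{m+1}\wedge\dots\wedge\naf\ell_n.
\]
For $S\subseteq\Lit$, the reduct $Q^S$ deletes the rules that contain some
$\naf\ell$ with $\ell\in S$, and deletes the default literals from the other
rules. The set $S$ is a \emph{paraconsistent stable model}~\cite{SI95} iff it is
a $\subseteq$-minimal model of $Q^S$, with literals treated as independent
atoms. Let $P$ consist of the rules with $k\geq1$, and let $C$ consist of the
rules with $k=0$, read as constraints $0\gets B$.

\begin{theorem}\label{thm:si}
The exact stable fixpoints of $\Dp_{P+C}$ are precisely the pairs $(I_S,I_S)$,
where $I_S$ is the characteristic function of a paraconsistent stable model $S$
of $Q$.
\end{theorem}
\begin{proof}
A rule is deleted from the reduct iff one of its default literals has value $0$
under $I_S$. Hence $S'$ is a model of $P^S$ iff $I_{S'}\in\Mod_P(I_S)$. The
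models of $C^S$ are closed under subsets, so $S$ is a minimal model of $Q^S$ iff
it is a minimal model of $P^S$ and $I_S$ satisfies $C$. As $S\mapsto I_S$ is an
order isomorphism, Lemma~\ref{lem:constraints} applies.\qed
\end{proof}

Up to renaming literals and eliminating constraints, this crisp instance is also
a consequence of earlier results~\cite{PT04,HAB24}. We turn to the fuzzy
instances.

\subsection{Saad's Stable Models}

Let $V=[0,1]$ and $\naf v=1-v$. A \emph{disjunctive Saad program}
$Q$~\cite{Saad09,Saad10} has rules as above, with $k\geq1$ and with annotated
literals $\ell{:}c$ in place of literals. Its interpretations are \emph{partial}
maps $G$ from $\Lit$ to $[0,1]$. We have $G\leq G'$ iff $G'(\ell)$ is defined
and at least $G(\ell)$ whenever $G(\ell)$ is defined. The map $G$ satisfies
$\ell{:}c$ iff $G(\ell)$ is defined and at least $c$. Otherwise it satisfies
$\naf\ell{:}c$. The reduct $Q_G$ keeps the rules whose default literals are all
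satisfied by $G$, and drops these literals. We call $G$ a \emph{stable model} of
$Q$ iff it is a minimal model of $Q_G$. Like Kettmann et al., we omit Saad's
final replacement of inconsistent models by a trivial one.

We borrow their idea of recording definedness in fresh atoms $d_\ell$, and set
\[
\tau(\ell{:}c):=\gec{c}(\ell)\wedge\gec1(d_\ell),\qquad
\tau(\naf\ell{:}c):=\theta_{1-c}(\naf\ell)\vee\theta_0(\naf d_\ell).
\]
The dFLP $\tau(Q)$ results from applying $\tau$ in all bodies and heads. For a
partial map $G$, let $I_G(\ell):=G(\ell)$ and $I_G(d_\ell):=1$ whenever
$G(\ell)$ is defined, and let all other values of $I_G$ be $0$.

\begin{theorem}\label{thm:saad}
For any disjunctive Saad program $Q$, the map $G\mapsto(I_G,I_G)$ is a bijection
from the stable models of $Q$ to the exact stable fixpoints of $\Dp_{\tau(Q)}$.
\end{theorem}
\begin{proof}
For an interpretation $J$, let $G_J$ be its restriction to the $\ell\in\Lit$
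with $J(d_\ell)=1$. The maps $G\mapsto I_G$ and $J\mapsto G_J$ are monotone,
with $G_{I_G}=G$ and $I_{G_J}\leq J$. Translated literals take only the values
$0$ and $1$. Moreover, $\tau(\ell{:}c)[J]=1$ iff $G_J$ satisfies $\ell{:}c$, and
$\tau(\naf\ell{:}c)[J,I]=1$ iff $G_I$ satisfies $\naf\ell{:}c$. Therefore
\[
J\in\Mod_{\tau(Q)}(I)\iff G_J\text{ is a model of }Q_{G_I}.
\]
So the interpretations $I_G$ with $G$ a model of $Q_{G_I}$ form a dense subset
of $\Mod_{\tau(Q)}(I)$. Since $G\mapsto I_G$ is an order embedding,
$\min\Mod_{\tau(Q)}(I)$ consists of the $I_G$ with $G$ a minimal model of
$Q_{G_I}$. Hence $I$ is a stable model of $\tau(Q)$ iff $I=I_G$ for a minimal
model $G$ of $Q_G$. Theorem~\ref{thm:stable} concludes the proof.\qed
\end{proof}

\begin{remark}
The translation in~\cite[Theorem~3]{KSHS26} needs a small repair for heads
annotated with $0$. The program $\{p{:}0\gets\}$ has the stable model
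$\{p\mapsto0\}$, but its translation there has no rule deriving $d_p$.
Theorem~\ref{thm:saad} gives a repair within eFLPs: replacing each rule
$\tau(\ell{:}c)\gets B$ by $\ell\gets c\wedge B$ and $d_\ell\gets B$ does not
change the models of any reduct.
\end{remark}

\subsection{Stable Models of Cornejo et al.}

Let $V$ be arbitrary again, and let $Q=P\cup C$ consist of a dFLP $P$ and
constraints $C$, both without strong negation. Call $K\colon\Pi\to V$ a
\emph{stable model} of $Q$ iff $K$ is a minimal model of the reduct of $P$ by
$K$ and satisfies $C$. If all heads are atoms, the reduct has a least model, and
this is the semantics of Cornejo et al.~\cite{CLM20} as presented
in~\cite{KSHS26}. With {\L}ukasiewicz disjunctions in heads, it is the answer
set semantics studied by Blondeel et al.~\cite{BSVC14}.

\begin{theorem}\label{thm:cornejo}
The exact stable fixpoints of $\Dp_{P+C}$ are precisely the pairs $(K,K)$, where
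$K$ is a stable model of $Q$, extended by $0$.
\end{theorem}
\begin{proof}
Negative literals do not occur in $P$, so they have value $0$ in every minimal
model of a reduct. The claim is thus an instance of
Lemma~\ref{lem:constraints}.\qed
\end{proof}

Unlike the translation in~\cite{KSHS26}, this one needs neither an involution on
$V$ nor a consistency test on the fixpoints.

\section{A Paraconsistent Well-Founded Semantics with Disjunction}
\label{sec:wf}

Throughout this section, $\Ap$ is any symmetric non-deterministic approximator
on a complete lattice $\Lat$. We make two changes to the
operator~\eqref{eq:plain}. First, we retain only information that can be
expressed by finite disjunctions, as in the model states of crisp disjunctive
LPs~\cite{LMR92}. Second, we replace truth in all minimal pre-fixpoints by truth
in a dense set of pre-fixpoints, much as Lewis~\cite{Lewis73} avoids assuming
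that closest worlds exist.

\begin{definition}\label{def:wf}
Let $k\in\{1,2,\ldots\}\cup\{\omega\}$. A \emph{lower} (\emph{upper})
\emph{$k$-clause} is a set $\up Z$ (respectively $\dn Z$), where
$Z\subseteq\Lat$ is finite and $|Z|\leq k$. For a state $(X,Y)$, let
$W_k(X,Y):=(\Phi_k(Y),\Psi_k(X))$ with
\begin{align*}
\Phi_k(Y)&:=\bigcap\{C\mid C\text{ is a lower $k$-clause containing $M(y)$
for all }y\in Y\},\\
\Psi_k(X)&:=\bigcap\{C\mid C\text{ is an upper $k$-clause dense in $M(x)$
for all }x\in X\}.
\end{align*}
The \emph{well-founded state of width $k$}, written $\WF_k(\Ap)$, is the
$\subseteq$-greatest fixpoint of $W_k$.
\end{definition}

A lower clause says ``$z\geq a_1$ or \dots\ or $z\geq a_n$'', and upper clauses
are dual. Larger states select fewer clauses, so $W_k$ is $\subseteq$-monotone
and $\WF_k(\Ap)$ exists. Increasing $k$ can only make it more precise. When
there are enough minimal pre-fixpoints, $W_k$ takes a more familiar form.

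\begin{lemma}\label{lem:minima}
Suppose that $\min M(y)$ is dense in $M(y)$ for all $y$. Then $\Phi_k(Y)$ is the
intersection of the lower $k$-clauses containing $\Gamma(Y)$, and $\Psi_k(X)$ is
the intersection of the upper $k$-clauses containing $\Gamma(X)$.
\end{lemma}
\begin{proof}
Let $x\in\min M(y)$ and pick $x'\in\Ap(x,y)$ with $x'\leq x$.
By~\eqref{eq:ndao}, $x'\in\up\Ap(x',y)$, that is, $x'\in M(y)$. So $x'=x$, and
$x$ is a fixpoint of $\Ap(\cdot,y)$. The fixpoints thus form a dense subset of
$M(y)$, whence $\Gamma(y)=\min M(y)$. By the hypothesis, an upward closed set
contains $M(y)$ iff it contains $\min M(y)$, and a set is dense in $M(y)$ iff it
contains $\min M(y)$.\qed
\end{proof}

The reason for using finite clauses is a theorem of Frink~\cite{Frink42}:
\emph{every complete lattice is compact in its interval topology}, which has the
sets $\up a$ and $\dn a$ as a subbase of closed sets. All clauses are closed in
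this topology. This leads to the main result of the section.

\begin{theorem}\label{thm:wf}
Let $\Ap$ be a symmetric non-deterministic approximator on a complete lattice
$\Lat$, let $1\leq k\leq\omega$, and let $(X,Y)=\WF_k(\Ap)$.
\begin{enumerate}
\item The content $X\cap Y$ is non-empty.
\item If $x\in\min M(y)$ and $y\in\min M(x)$, then $x,y\in X\cap Y$.
\item If $\Ap(x,y)=\{\Tp(x,y)_1\}$ for all $x,y$, where $\Tp$ is a symmetric
approximator with well-founded fixpoint $(l,u)$, then $(X,Y)=(\up l,\dn u)$.
\item If $\Lat$ is finite and $k=\omega$, then $(X,Y)$ is the plain well-founded
state.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $(X_0,Y_0):=(\Lat,\Lat)$ and
$(X_{\alpha+1},Y_{\alpha+1}):=W_k(X_\alpha,Y_\alpha)$, and take componentwise
intersections at limit ordinals. This sequence decreases and reaches $(X,Y)$.

(1) Each $X_\alpha\cap Y_\alpha$ is an intersection of clauses, hence closed in
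the interval topology. We show by induction that it is non-empty. This is clear
for $\alpha=0$. At a limit ordinal, the content is the intersection of a chain
of non-empty closed sets, and is non-empty by compactness.

For the successor step, fix $z\in X_\alpha\cap Y_\alpha$. By compactness, it
suffices to show that any finitely many of the clauses defining
$\Phi_k(Y_\alpha)$ and $\Psi_k(X_\alpha)$ have a common point. Let
$C_1,\ldots,C_n$ be the upper clauses among them. As $z\in X_\alpha$, each $C_i$
is dense in $M(z)$. Starting from $m_0:=\top\in M(z)$, we can therefore choose
\[
m_0\geq m_1\geq\dots\geq m_n\quad\text{with}\quad m_i\in M(z)\cap C_i
\text{ for }1\leq i\leq n.
\]
Upper clauses are downward closed, so $m_n$ lies in all $C_i$. As
$z\in Y_\alpha$, each of the lower clauses contains $M(z)$, and hence $m_n$.

(2) A lower clause containing $M(x)$ and $M(y)$ contains $y$ and $x$. By
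minimality, so does an upper clause that is dense in both sets. Hence the state
$(\up\{x,y\},\dn\{x,y\})$ is contained in its image under $W_k$, and therefore
in $(X,Y)$.

(3) Here $M(y)$ has the least element $\gamma(y)=\lfp(\Tp(\cdot,y)_1)$. A lower
clause contains $M(y)$ iff it contains $\gamma(y)$, and an upper clause is dense
in $M(y)$ iff it contains $\gamma(y)$. Since $\gamma$ is antimonotone, we obtain
\[
W_k(\up a,\dn b)=(\up\gamma(b),\dn\gamma(a))\qquad\text{for all }a,b\in\Lat.
\]
Furthermore, $(\Lat,\Lat)=(\up\bot,\dn\top)$,
$\bigcap_i\up a_i=\up\bigvee_ia_i$, and $\bigcap_i\dn b_i=\dn\bigwedge_ib_i$.
By induction, $(X_\alpha,Y_\alpha)=(\up l_\alpha,\dn u_\alpha)$, where
$(l_\alpha,u_\alpha)$ is the $\alpha$-th iterate of $\Tp^{st}$ from
$(\bot,\top)$.

(4) On a finite lattice, Lemma~\ref{lem:minima} applies, and every upward or
downward closed set is an $\omega$-clause. So $W_\omega$ is the
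operator~\eqref{eq:plain}.\qed
\end{proof}

Combining this with Proposition~\ref{prop:ndao}, Lemma~\ref{lem:dense}, and
Theorem~\ref{thm:stable} gives the result for programs.

\begin{corollary}\label{cor:wf}
Let $P$ be a dFLP over any complete lattice $V$, and let $1\leq k\leq\omega$.
The content of $\WF_k(\Dp_P)$ is non-empty and contains both components of every
stable fixpoint of $\Dp_P$, in particular every stable model of $P$. If $P$ is
an eFLP and $\lfp(\Tp_P^{st})=(L,U)$, then $\WF_k(\Dp_P)=(\up L,\dn U)$.
\end{corollary}

For a crisp extended LP, the literals with $L(\ell)=1$ and those with
$U(\ell)=0$ are the proven facts and the default facts of Sakama's well-founded
model~\cite[Theorem~1]{KSHS26}. Every width therefore yields a fuzzy,
disjunctive extension of that semantics.

\section{New Contributions on the Unit Interval}\label{sec:unit}

We now show that the plain state cannot serve in Corollary~\ref{cor:wf}, and we
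study the cost of precision. From here on, $V=[0,1]$ and $\Pi$ is finite, so
that $\Int=[0,1]^N$ with $N=2|\Pi|$. We write $\cl$ for Euclidean closure.

\begin{lemma}\label{lem:euclid}
For $Z\subseteq[0,1]^N$, the intersection of all lower $\omega$-clauses
containing $Z$ is $\up\cl(Z)$. If clauses may have countably many generators,
the intersection is $\up Z$. The dual statements hold for upper clauses.
\end{lemma}
\begin{proof}
Lower $\omega$-clauses are closed and upward closed, so those containing $Z$
contain $\up\cl(Z)$. Let $z\notin\up\cl(Z)$. The continuous function
$w\mapsto\max_j(w_j-z_j)$ is positive on the compact set $\cl(Z)$, and hence at
least some $\varepsilon>0$ there. So
$\bigcup_j\{w\mid w_j\geq z_j+\varepsilon\}$ is a lower $\omega$-clause that
contains $Z$ but not $z$. If only $z\notin\up Z$ is known, take the union of
these clauses over all rational $\varepsilon>0$. The dual statements follow by
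symmetry.\qed
\end{proof}

\begin{example}
Let $Z$ be the set of stable models of $P_1$ from Example~\ref{ex:first}, and
let $Z'$ result from $Z$ by setting $s$ to $1$. Then $\Gamma(I)=Z$ if $I(r)>0$,
and $\Gamma(I)=Z'$ otherwise. The iteration of $W_\omega$ gives
$(\up Z,\dn Z')$ and then the fixpoint $(\up Z,\dn Z)$, whose content is exactly
$Z$. Width $1$ also determines $r$, $\neg r$, and $s$, but forgets that the
values of $p$ and $q$ sum to $1$.
\end{example}

\subsection{Simulating Iterated Maps}

Let $\naf v=1-v$ and $D=[0,1]^d$. Let $F\colon D\times D\to D$ be monotone in
its first argument and antimonotone in its second, and put $g(t):=F(t,t)$. We
build a program $P_F$ over the atoms $p_1,\ldots,p_d,q$ whose well-founded
states describe the long-run behaviour of $g$. Vectors are compared
componentwise, and $1$ also denotes the all-ones vector. The connectives
\[
f_i^+(v,w):=F(w,1-v)_i,\qquad f_i^-(v,w):=1-F(1-v,w)_i\qquad(v,w\in D)
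\]
are monotone in all $2d$ arguments. The program $P_F$ consists of the rules
\begin{align*}
p_i\oplus\neg p_i&\gets1,\\
p_i&\gets f_i^+(\naf p_1,\ldots,\naf p_d,\naf\neg p_1,\ldots,\naf\neg p_d),\\
\neg p_i&\gets f_i^-(\naf p_1,\ldots,\naf p_d,\naf\neg p_1,\ldots,\naf\neg p_d)
\end{align*}
for $1\leq i\leq d$, together with
\[
q\gets\naf q\wedge\bigwedge_{i=1}^d\gec1(\naf p_i\oplus\naf\neg p_i).
\]
We write an interpretation as $(a,b,c,e)$, where $a,b\in D$ list the values of
the $p_i$ and the $\neg p_i$, and $c,e$ are the values of $q$ and $\neg q$. For
$t\in D$ and $S\subseteq D$, let
\[
\pt{t,c}:=(t,1-t,c,0),\qquad E(S):=\{\pt{t,c}\mid t\in S,\ c\in[0,1]\}.
\]
The set $E(D)$ is closed, and $\pt{t,c}\leq\pt{t',c'}$ implies $t=t'$. For
$h\in\{\mathrm{id},\cl\}$, let $\Omega_h$ be the greatest fixpoint of the
monotone operator $S\mapsto h(g(S))$ on the subsets of $D$.

\begin{lemma}\label{lem:simulation}
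The plain well-founded state of $\Dp_{P_F}$ has content
$E(\Omega_{\mathrm{id}})$, and $\WF_\omega(\Dp_{P_F})$ has content
$E(\Omega_{\cl})$.
\end{lemma}
\begin{proof}
For $x=(a,b,c,e)$, the set $M(x)=\Mod_{P_F}(x)$ consists of all
$(a',b',c',e')$ with
\begin{gather*}
a'+b'\geq1,\qquad a'\geq F(1-b,a),\qquad b'\geq1-F(a,1-b),\\
c'\geq1-c\quad\text{if }a+b\leq1.
\end{gather*}
This set is compact. Minimizing the sum of the coordinates below a given element
shows that $\min M(x)$ is dense in $M(x)$. By Lemmas~\ref{lem:minima}
and~\ref{lem:euclid}, the two states in question are thus the greatest fixpoints
of
\begin{equation}\label{eq:h}
(X,Y)\mapsto\bigl(\up h(\Gamma(Y)),\dn h(\Gamma(X))\bigr)
\end{equation}
for $h=\mathrm{id}$ and $h=\cl$, respectively. Theorem~\ref{thm:stable} gives
three facts.
\begin{enumerate}
\item[(i)] If $a+b=1$, then $\Gamma(x)=\{\pt{g(a),1-c}\}$.
\item[(ii)] If $a+b\geq1$ and $a+b\neq1$, then
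$\Gamma(x)\subseteq\{\pt{t,0}\mid t\in D\}$.
\item[(iii)] If $x\leq x'$, then
$\Gamma(x)\subseteq M(x')\subseteq\up\Gamma(x')$.
\end{enumerate}
To see~(ii), note that $1-b\leq a$ implies $F(1-b,a)\leq F(a,1-b)$. The lower
bounds on $a'_i$ and $b'_i$ therefore sum to at most $1$. If $a'_i+b'_i>1$, one
of the two values can thus be decreased. Also, $c'$ and $e'$ are unconstrained.

Let $(X,Y)$ be the greatest fixpoint of~\eqref{eq:h}. The condition $a+b\geq1$
holds in all models of all reducts and defines a closed, upward closed set, so
it holds on $X$. By~(i) and~(ii), both
\[
Z_1:=h(\Gamma(X))\quad\text{and}\quad Z_0:=h(\Gamma(Z_1))
\]
are subsets of $E(D)$. We have $Y=\dn Z_1$, and so
$\Gamma(Z_1)\subseteq\Gamma(Y)\subseteq\up Z_0$ by~(iii). Since the upward
closure of a compact set is closed, this gives $X=\up Z_0$ for both choices of
$h$. Now let
\begin{align*}
S_0&:=\{t\mid\pt{t,c}\in Z_0\text{ for some }c<1\},\\
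S_1&:=\{t\mid\pt{t,c}\in Z_1\text{ for some }c>0\}.
\end{align*}
We claim that $S_0\subseteq h(g(S_1))$ and $S_1\subseteq h(g(S_0))$. For
$h=\mathrm{id}$, the sequences below are taken to be constant.

Let $\pt{t,c}\in Z_0$ with $c<1$. By~(i), it is a limit of points
$\pt{g(t_n),1-c_n}$ with $\pt{t_n,c_n}\in Z_1$. For large $n$ we have $c_n>0$,
and hence $t_n\in S_1$. Thus $t\in h(g(S_1))$.

Let $\pt{t,c}\in Z_1$ with $c>0$. It is a limit of points $z_n\in\Gamma(x_n)$
with $x_n\in X$, and $z_n(q)>0$ for large $n$. For such $n$, facts~(i) and~(ii)
force $x_n=(t_n,1-t_n,c_n,e_n)$ with $c_n<1$, and $z_n=\pt{g(t_n),1-c_n}$. As
$x_n$ lies above an element of $Z_0\subseteq E(D)$, we get $t_n\in S_0$. Thus
$t\in h(g(S_0))$.

The claim gives $S_0\cup S_1\subseteq h(g(S_0\cup S_1))$, whence
$S_0\cup S_1\subseteq\Omega_h$. Any $z\in X\cap Y$ lies between some
$\pt{t_0,c_0}\in Z_0$ and some $\pt{t_1,c_1}\in Z_1$. Then $t_0=t_1$ and
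$z\in E(\{t_0\})$. Since $c_0\leq c_1$, we have $c_0<1$ or $c_1>0$, so
$t_0\in S_0\cup S_1$. This proves $X\cap Y\subseteq E(\Omega_h)$.

Conversely, (i) yields
$h(\Gamma(E(\Omega_h)))=E(h(g(\Omega_h)))=E(\Omega_h)$. The state
$(\up E(\Omega_h),\dn E(\Omega_h))$ is therefore contained in its image
under~\eqref{eq:h}, and hence in $(X,Y)$.\qed
\end{proof}

\subsection{Finite Clauses Are Needed}

It remains to choose a map $g$ for which $\Omega_{\mathrm{id}}$ is empty.

\begin{theorem}\label{thm:empty}
Let $P$ be the following dFLP over $[0,1]$, with $\naf v=1-v$:
\begin{align*}
p\oplus\neg p&\gets1,&
p&\gets(\tfrac12\cdot\naf\neg p)\vee\gec1(\naf p),\\
q&\gets\naf q\wedge\gec1(\naf p\oplus\naf\neg p),&
\neg p&\gets(\tfrac12\oplus(\tfrac12\cdot\naf p))\wedge\theta_0(\naf\neg p).
\end{align*}
Every model of a reduct of $P$ lies above a minimal one, yet the plain
well-founded state of $\Dp_P$ has empty content. So does the state obtained by
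allowing countable clauses in Definition~\ref{def:wf}. The content of
$\WF_\omega(\Dp_P)$ is $E(\{0\}\cup\{2^{-n}\mid n\geq0\})$.
\end{theorem}
\begin{proof}
Let $d=1$, and define $F(t,s):=t/2$ for $s>0$ and $F(t,0):=1$. The bodies of $P$
have the same values as those of $P_F$, so the claim about minimal models was
shown in the proof of Lemma~\ref{lem:simulation}. Here $g(0)=1$, and $g(t)=t/2$
for $t>0$.

Since $g$ never takes the value $0$, we have $0\notin\Omega_{\mathrm{id}}$.
Hence $\Omega_{\mathrm{id}}=\frac12\Omega_{\mathrm{id}}$. No non-empty subset of
$(0,1]$ has this property, so $\Omega_{\mathrm{id}}=\emptyset$.

The set $T:=\{0\}\cup\{2^{-n}\mid n\geq0\}$ satisfies $T=\cl(g(T))$, so
$T\subseteq\Omega_{\cl}$. Since $\Omega_{\cl}$ is closed, we also have
$\Omega_{\cl}\subseteq\{1\}\cup\frac12\Omega_{\cl}$. Repeatedly doubling a
positive element of $\Omega_{\cl}$ must therefore reach $1$, whence
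$\Omega_{\cl}=T$.

Lemma~\ref{lem:simulation} now gives the contents of the plain state and of
$\WF_\omega$. Finally, the proof of Lemma~\ref{lem:minima} does not use the size
of clauses. By Lemma~\ref{lem:euclid}, countable clauses thus yield the
operator~\eqref{eq:plain}.\qed
\end{proof}

\subsection{Precision and Computability}

We finally compare the two extreme widths. A truth function is
\emph{semialgebraic} if its graph is defined by a first-order formula over
$(\mathbb R,+,\cdot,<)$ with rational coefficients. It is \emph{piecewise
linear} if the formula uses only linear terms, which does not imply continuity.
We assume that truth constants are rational and that truth functions are given
by such formulas.

We use the following result of Blondel et al.~\cite{BBKT01}. Let $\sigma$ clip
each coordinate of a vector to $[-1,1]$. \emph{Given a rational square matrix
$R$, it is undecidable whether the system $v\mapsto\sigma(Rv)$ is globally
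asymptotically stable.} This property means that all trajectories converge to
$0$, and that every neighbourhood of $0$ contains all trajectories that start
sufficiently close to $0$.

\begin{theorem}\label{thm:computability}
Consider dFLPs $P$ over $[0,1]$ with finitely many atoms.
\begin{enumerate}
\item If $\naf$ and all connectives are semialgebraic, then
$\WF_1(\Dp_P)=(\up L,\dn U)$, where the values of $L$ and $U$ are algebraic
numbers computable from $P$.
\item Given $P$ with piecewise linear connectives and $\naf v=1-v$, and given a
literal $\ell$, it is undecidable whether $I(\ell)\geq\frac12$ for all $I$ in
the content of $\WF_\omega(\Dp_P)$. The same holds for the plain well-founded
state.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) By Definition~\ref{def:wf}, $W_1(\up l,\dn u)=(\up l',\dn u')$ with
\begin{align*}
l'&=\bigwedge\{m\mid\exists y\leq u\colon m\in M(y)\},\\
u'&=\bigwedge\{b\mid\forall x\geq l\ \forall m\in M(x)\
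\exists m'\in M(x)\colon m'\leq m\wedge b\}.
\end{align*}
The map $(l,u)\mapsto(l',u')$ is $\leq_p$-monotone. As in the proof of
Theorem~\ref{thm:wf}(3), its least fixpoint $(L,U)$ satisfies
$\WF_1(\Dp_P)=(\up L,\dn U)$. By Lemma~\ref{lem:dense}, the relation $m\in M(x)$
has a first-order definition over the real field that can be computed from $P$.
So do the two infima above, and so does the property of being the
$\leq_p$-least fixpoint. Effective quantifier elimination~\cite{Tarski51}
yields each coordinate of $(L,U)$ as an algebraic number.

(2) Given $R\in\mathbb Q^{d\times d}$, write $R=R^+-R^-$ with non-negative
rational matrices $R^+$ and $R^-$, and put
\[
F(t,s):=\tfrac12\bigl(1+\sigma(R^+(2t-1)-R^-(2s-1))\bigr).
\]
Then $P_F$ has piecewise linear connectives and is computable from $R$. The map
$g$ is continuous and fixes $o:=(\frac12,\ldots,\frac12)$. Under the
substitution $v=2t-1$, it is the restriction of $v\mapsto\sigma(Rv)$ to
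$[-1,1]^d$, a neighbourhood of $0$ that contains the range of $\sigma$. So the
system is globally asymptotically stable iff $g$ is globally asymptotically
stable at $o$.

The sets $g^n(D)$ are compact and decreasing. Let $\Omega$ be their
intersection. By induction, $\Omega_h\subseteq g^n(D)$ for all $n$ and both $h$.
For $t\in\Omega$, the sets $g^{-1}(t)\cap g^n(D)$ are non-empty, compact, and
decreasing, so $t\in g(\Omega)$. Hence
$\Omega_{\mathrm{id}}=\Omega_{\cl}=\Omega$.

We claim that $\Omega=\{o\}$ iff $g$ is globally asymptotically stable at $o$.
Let $O$ be an open neighbourhood of $o$ in $D$. If $\Omega=\{o\}$, compactness
gives an $n_0$ with $g^n(D)\subseteq O$ for all $n\geq n_0$. So all trajectories
converge to $o$, and those starting in the neighbourhood
$\bigcap_{n\leq n_0}g^{-n}(O)$ of $o$ stay in $O$. Conversely, assume stability,
and choose an open neighbourhood $O'$ of $o$ whose trajectories stay in $O$. The
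open sets $g^{-n}(O')$ cover $D$, so finitely many of them do. Thus
$\Omega\subseteq g^n(D)\subseteq O$ for large $n$. As $O$ was arbitrary,
$\Omega=\{o\}$.

By Lemma~\ref{lem:simulation}, both states have content $E(\Omega)$. Now
$\Omega=\{o\}$ iff each of the $2d$ literals $p_i,\neg p_i$ has a value of at
least $\frac12$ throughout $E(\Omega)$. An algorithm for either problem in~(2)
would therefore decide global asymptotic stability.\qed
\end{proof}

\section{Discussion}

The closest works are those of Kettmann et al.~\cite{KSHS26} and Heyninck et
al.~\cite{HAB24}. Our semantics agree with the former on single-literal heads,
and with the latter on finite lattices at width $\omega$. Straccia et
al.~\cite{SOD09} study fixpoints of multivalued maps on complete lattices and
apply them to programs with functions in rule heads. Our operator is in that
tradition, with caps added to obtain an approximator that extends $\Tp_P$.
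Vanbesien et al.~\cite{VBD25} also go beyond intervals and impose a closedness
condition on approximations, but they approximate deterministic operators.
Killen et al.~\cite{KYH25} develop a different stable revision for
non-deterministic AFT, which analyses disjunctive knowledge bases through normal
ones.

Several questions remain open. Our proof of non-emptiness uses symmetry, and we
make no claim about other approximators. We do not know whether the plain state
can be empty when all connectives are continuous, or whether
Theorem~\ref{thm:computability}(1) has an analogue for width $2$. Finally, like
the semantics they extend, ours do not enforce the coherence principle used by
Alc\^antara et al.~\cite{ADP05}. Combining that principle with fuzzy disjunctive
heads is a natural next step.

\begin{thebibliography}{99}

\bibitem{ADP05}
Alc\^antara, J., Dam\'asio, C.V., Pereira, L.M.: An encompassing framework for
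paraconsistent logic programs. J. Appl. Log. \textbf{3}(1), 67--95 (2005)

\bibitem{BSVC14}
Blondeel, M., Schockaert, S., Vermeir, D., De~Cock, M.: Complexity of fuzzy
answer set programming under {\L}ukasiewicz semantics. Int. J. Approx. Reason.
\textbf{55}(9) (2014)

\bibitem{BBKT01}
Blondel, V.D., Bournez, O., Koiran, P., Tsitsiklis, J.N.: The stability of
saturated linear dynamical systems is undecidable. J. Comput. Syst. Sci.
\textbf{62}(3), 442--462 (2001)

\bibitem{CLM20}
Cornejo, M.E., Lobo, D., Medina, J.: Extended multi-adjoint logic programming.
Fuzzy Sets Syst. \textbf{388} (2020)

\bibitem{DMT00}
Denecker, M., Marek, V., Truszczy\'nski, M.: Approximations, stable operators,
well-founded fixpoints and applications in nonmonotonic reasoning. In:
Logic-Based Artificial Intelligence, pp. 127--144. Kluwer (2000)

\bibitem{Frink42}
Frink, O.: Topology in lattices. Trans. Amer. Math. Soc. \textbf{51}, 569--582
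(1942)

\bibitem{GL91}
Gelfond, M., Lifschitz, V.: Classical negation in logic programs and disjunctive
databases. New Gener. Comput. \textbf{9}, 365--385 (1991)

\bibitem{HAB24}
Heyninck, J., Arieli, O., Bogaerts, B.: Non-deterministic approximation fixpoint
theory and its application in disjunctive logic programming. Artif. Intell.
\textbf{331} (2024). arXiv:2211.17262

\bibitem{JSVC12}
Janssen, J., Schockaert, S., Vermeir, D., De~Cock, M.: A core language for fuzzy
answer set programming. Int. J. Approx. Reason. \textbf{53}(4) (2012)

\bibitem{KHS25}
Kettmann, P., Heyninck, J., Strass, H.: Approximation fixpoint theory as a
unifying framework for fuzzy logic programming semantics (extended version).
arXiv:2507.11961 (2025)

\bibitem{KSHS26}
Kettmann, P., Strass, H., Heyninck, J., Spaans, J.: Paraconsistent semantics for
extended fuzzy logic programs via approximation fixpoint theory (extended
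version). arXiv:2605.05286 (2026)

\bibitem{KYH25}
Killen, S., You, J.H., Heyninck, J.: An alternative theory of stable revision
for nondeterministic approximation fixpoint theory and the relationships. In:
Proc. AAAI (2025)

\bibitem{Lewis73}
Lewis, D.: Counterfactuals. Blackwell (1973)

\bibitem{LMR92}
Lobo, J., Minker, J., Rajasekar, A.: Foundations of Disjunctive Logic
Programming. MIT Press (1992)

\bibitem{LS09}
Loyer, Y., Straccia, U.: Approximate well-founded semantics, query answering and
generalized normal logic programs over lattices. Ann. Math. Artif. Intell.
\textbf{55} (2009)

\bibitem{PT04}
Pelov, N., Truszczy\'nski, M.: Semantics of disjunctive programs with monotone
aggregates: an operator-based approach. In: Proc. NMR (2004)

\bibitem{Saad09}
Saad, E.: Extended fuzzy logic programs with fuzzy answer set semantics. In:
Proc. SUM (2009)

\bibitem{Saad10}
Saad, E.: Disjunctive fuzzy logic programs with fuzzy answer set semantics. In:
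Proc. SUM (2010)

\bibitem{Sakama92}
Sakama, C.: Extended well-founded semantics for paraconsistent logic programs.
In: Proc. FGCS (1992)

\bibitem{SI95}
Sakama, C., Inoue, K.: Paraconsistent stable semantics for extended disjunctive
programs. J. Log. Comput. \textbf{5}(3), 265--285 (1995)

\bibitem{SOD09}
Straccia, U., Ojeda-Aciego, M., Dam\'asio, C.V.: On fixed-points of multivalued
functions on complete lattices and their application to generalized logic
programs. SIAM J. Comput. \textbf{38}(5), 1881--1911 (2009)

\bibitem{Tarski51}
Tarski, A.: A Decision Method for Elementary Algebra and Geometry, 2nd edn.
University of California Press (1951)

\bibitem{Tarski55}
Tarski, A.: A lattice-theoretical fixpoint theorem and its applications. Pacific
J. Math. \textbf{5}(2), 285--309 (1955)

\bibitem{VBD25}
Vanbesien, L., Bogaerts, B., Denecker, M.: Approximation fixpoint theory with
refined approximation spaces. arXiv:2506.16294 (2025)

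\end{thebibliography}
\end{document}
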